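# A Dimension Formula for Nondegenerate Vector Implicit Complementarity Problems on Galerkin Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vector implicit complementarity problems with $m<\infty$ criteria and a variable ordering on a Galerkin cone of a reflexive Banach space. The defect of a solution is the least dimension of a subspace modulo which it is a strong solution. Assume coercivity, suitable weak continuity conditions, and that the set of solution–multiplier pairs has covering dimension at most $m$. We prove that, on every minimal essential set of such pairs, the dimension of the set of solutions equals the largest defect. In particular, if the properly efficient solutions form a set of dimension $k$, then every continuous choice of positive weights has a solution which is strong modulo a subspace of dimension at most $k$. Neither monotonicity nor differentiability is required. A monotone affine example shows that the bound $m$ cannot be raised to $m+1$.

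**Keywords:** vector implicit complementarity problem; strong solution; variable ordering; Galerkin cone; covering dimension

**MR(2020) Subject Classification:** 90C33; 90C29; 49J40; 54F45

## 0 Introduction

In what follows, $X$ is a real reflexive Banach space, $K\subseteq X$ is a Galerkin cone, and $Y=\mathbb R^m$, $m\ge2$, with scalar product $\eta\cdot v$. Each $x\in K$ carries a pointed closed convex cone $C(x)\subseteq Y$ with nonempty interior. Two mappings $T:K\to L(X,Y)$ and $g:K\to K$ are fixed, and $\langle T(x),y\rangle$ stands for $T(x)y$. Fu and Wang [9] studied the weak and the strong vector implicit complementarity problem, which ask for $x\in K$ with

$$\text{(WVICP)}\qquad \langle T(x),g(x)\rangle\notin\operatorname{int}C(x),\qquad \langle T(x),y\rangle\notin-\operatorname{int}C(x),\quad\forall y\in K,$$

$$\text{(SVICP)}\qquad \langle T(x),g(x)\rangle=0,\qquad \langle T(x),y\rangle\in C(x),\quad\forall y\in K.$$

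For $g=I$ and a constant cone, these problems go back to Chen and Yang [5] and Yang [21].

We place a scale of problems between the two. Given a linear subspace $N\subseteq Y$, find $x\in K$ such that $N\cap C(x)=\{0\}$ and

$$(N\text{-SVICP})\qquad \langle T(x),g(x)\rangle\in N,\qquad \langle T(x),y\rangle\in C(x)+N,\quad\forall y\in K.$$

This is the (SVICP) in $Y/N$, ordered by the image of $C(x)$, which is again a pointed closed cone. The **defect** $d(x)$ is the least dimension of a subspace $N$ for which $x$ solves the ($N$-SVICP), with $d(x)=\infty$ if there is none. Strong solutions are the points of defect $0$.

The positive weights and the multipliers at $x$ are

$$U(x)=\{\eta\in Y:\eta\cdot c>0,\ \forall c\in C(x)\setminus\{0\}\},$$

$$M(x)=\{\eta\in U(x):\eta\cdot\langle T(x),y-g(x)\rangle\ge0,\ \forall y\in K\}.$$

Put

$$E=\{(x,\eta):x\in K,\ \eta\in M(x)\},\qquad p(x,\eta)=x,\qquad S=p(E).$$

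We call the points of $S$ properly efficient solutions. They solve the (WVICP), and they are exactly the points of finite defect (Proposition 2.1).

We work under three hypotheses.

**(H1)** For some $r>0$, every $x\in K$ with $\|x\|\ge r$ admits $v_x\in K$ with $\|v_x\|<r$ and $\langle T(x),v_x-g(x)\rangle\in-\operatorname{int}C(x)$.

Then $S\subseteq D:=\{x\in K:\|x\|\le r\}$. The set $D$ always carries the weak topology, in which it is compact and metrizable.

**(H2)** The graph of $C|_D$ is closed in $D\times Y$.

**(H3)** One of the following holds.

(a) $T$ and $g$ are strongly continuous, and $\langle T(x),x-g(x)\rangle\in C(x)$ for all $x\in K$.

(b) $g=I$, $T$ is bounded on $D$, and $T$ is pseudomonotone in the following sense, adapted from Brezis [3]: if $x_n\rightharpoonup x$ in $D$, $\eta\in U(x)$ and $\limsup\eta\cdot\langle T(x_n),x_n-x\rangle\le0$, then

$$\eta\cdot\langle T(x),x-y\rangle\le\liminf\eta\cdot\langle T(x_n),x_n-y\rangle,\quad\forall y\in K.\tag{0.1}$$

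The problem is called **nondegenerate** if $\dim E\le m$, where $\dim$ is the covering dimension. This is the expected dimension, since a weight has $m$ coordinates. It suffices, for instance, that each weight be a multiplier at only countably many points.

Isac and Goeleven [13] treated the scalar problem on Galerkin cones. Fu and Wang [9] obtained weak solutions from conditions of the above kind. For strong solutions they added a convexity condition on an auxiliary bifunction, and Uderzo [19] approached strong vector equilibria through a merit function. These results do not say how close to a strong solution one can come when the additional conditions fail.

On the side of solution sets, Lee, Kim, Lee and Yen [16] proved connectedness under strong monotonicity. For smooth unconstrained multiobjective problems, Hamada et al. [11] and Gebken, Peitz and Dellnitz [10] described the Pareto set, or the Pareto critical set, under rank conditions.

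This paper links the two questions by an identity. In Section 3 we define *branches*: minimal closed subsets of $E$ which contain a solution for every admissible continuous rule of choosing the weights. Our main result is as follows (Theorems 3.1 and 4.1).

**Main Theorem.** *Assume (H1)–(H3) and $\dim E\le m$. Then branches exist, and for every branch $B$ the solution set $A=p(B)$ satisfies*

$$\dim A=\max_{x\in A}d(x).$$

*If $E$ is a topological $m$-manifold without boundary, the formula also holds for $A=S$.*

The left side is a topological invariant. The right side is computed from the linear operators $T(x)$, one point at a time. Section 5 derives existence theorems for the ($N$-SVICP), and shows that neither nondegeneracy nor the restriction to branches can be dropped in general.

The idea of a minimal essential set comes from multiparameter continuation theory; see Browder [4], Alexander and Antman [1], and especially Ize, Massabò, Pejsachowicz and Vignoli [14]. That theory bounds from below the dimension of the set of pairs $E$, whereas we determine the dimension of the projection of a branch. A single-valued, one-dimensional precursor is the representation by hyperplanes of the convex level sets of a continuous real function; see Steinwart [18] and the references there.

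## 1 Preliminaries

We list the notions and known results on which the proofs rest. All topological spaces in this section are separable and metrizable.

**Definition 1.1** [9, 13] A closed convex cone $K$ is a *Galerkin cone* if it is the closure of the union of an increasing sequence of closed, locally compact convex subcones $K_n$. A mapping is *strongly continuous* if it takes weakly convergent sequences to sequences converging in norm to the image of the limit.

**Theorem 1.1** [8, Ky Fan inequality] Let $P$ be a nonempty compact convex subset of a normed space. Let $f:P\times P\to\mathbb R$ be lower semicontinuous in the first variable, concave in the second, and zero on the diagonal. Then some $z\in P$ satisfies $f(z,w)\le0$ for all $w\in P$.

**Theorem 1.2** [7, 12, 20]

(i) A countable union of closed sets of dimension at most $j$ has dimension at most $j$. For arbitrary subsets, $\dim(P\cup Q)\le\dim P+\dim Q+1$.

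(ii) A compact space containing no continuum with more than one point has dimension at most $0$. If $P$ is compact and $h:P\to Q$ is continuous with fibres of dimension at most $0$, then $\dim P\le\dim Q$.

(iii) If $P$ is compact and nonempty, then $\dim(P\times[0,1]^n)=\dim P+n$.

(iv) Let $h:P\to Q$ be a continuous surjection of compact spaces whose fibres are homeomorphic to convex subsets of $\mathbb R^m$. If $\dim Q<\infty$, then $\dim Q\le\dim P$.

Part (iv) is a case of the theorem that a cell-like map with finite-dimensional image does not raise dimension [20].

For a locally compact space $F$, let $H_c^*(F)$ be its integral sheaf cohomology with compact supports [2]. For open $W\subseteq F$, extension by zero and restriction give the exact sequence

$$H_c^n(W)\to H_c^n(F)\to H_c^n(F\setminus W)\to H_c^{n+1}(W).\tag{1.1}$$

With coefficients in any sheaf, $H_c^n$ vanishes for $n>\dim F$. If $F$ is a connected $n$-manifold without boundary and $W\ne\emptyset$, then $H_c^n(F)\ne0$ and the first map in (1.1) is onto. Hence $H_c^n$ vanishes on every proper closed subset of such a manifold.

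A continuous map $f:F\to\mathbb R^m$ with compact zero set defines a class $[f]\in H_c^m(F)$, by pulling back the generator of $H^m(\mathbb R^m,\mathbb R^m\setminus\{0\})$. This class is compatible with restriction to closed subsets. It is invariant under homotopies whose zeros stay in a compact set, and it vanishes if $f$ has no zero.

**Theorem 1.3** [12, Hopf extension theorem] If $\dim F\le m$ and $[f]=0$, then some continuous map $F\to\mathbb R^m\setminus\{0\}$ agrees with $f$ outside a compact set.

To obtain this form, take a relatively compact open $W\supseteq f^{-1}(0)$ so large that the class already vanishes in $H_c^m(W)=H^m(\overline W,\partial W)$. Then apply Hopf's theorem to $f|_{\partial W}$.

**Theorem 1.4** [2, Chapter IV, Leray spectral sequence] Let $F\subseteq D\times\mathbb R^m$ be locally closed, with fibres $F_x$. There are sheaves $\mathcal H^b(F)$ on $D$ with stalks $H_c^b(F_x)$, and a first quadrant spectral sequence

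$$H^a(D;\mathcal H^b(F))\Longrightarrow H_c^{a+b}(F).$$

In particular, there is a filtration

$$H_c^m(F)=\Gamma^0(F)\supseteq\Gamma^1(F)\supseteq\dots\supseteq\Gamma^{m+1}(F)=0$$

in which $\Gamma^a(F)/\Gamma^{a+1}(F)$ is a subquotient of $H^a(D;\mathcal H^{m-a}(F))$. All these objects are natural for extension by zero from open subsets of $F$ and for restriction to closed subsets.

We also need the following standard vanishing property, in which the set $Z$ need not be closed.

**Lemma 1.1** If the stalks of a sheaf $\mathcal F$ on $D$ vanish outside a set $Z$, then $H^a(D;\mathcal F)=0$ for $a>\dim Z$.

**Proof** Cohomology on a compact space commutes with directed unions of sheaves. So we may assume that $\mathcal F$ is generated by finitely many local sections. The hypothesis passes to subsheaves and quotients. By the long exact sequence and induction, it is therefore enough to treat a sheaf generated by one local section.

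The support $P$ of that section is a locally closed subset of $D$ contained in $Z$, and $\mathcal F$ is the extension by zero of $\mathcal F|_P$. Hence $H^a(D;\mathcal F)=H_c^a(P;\mathcal F|_P)=0$. ∎

## 2 Relationship Between Multipliers and ($N$-SVICP)

The set $U(x)$ is the interior of the dual cone $C(x)^*$, and it is nonempty because $C(x)$ is pointed. The set $M(x)$ is convex and invariant under positive scalars. Testing with $y=0$ and $y=2g(x)$ shows that $\eta\in U(x)$ belongs to $M(x)$ if and only if

$$\eta\cdot\langle T(x),g(x)\rangle=0,\qquad \eta\cdot\langle T(x),y\rangle\ge0,\quad\forall y\in K.\tag{2.1}$$

**Proposition 2.1** A point $x\in K$ solves the ($N$-SVICP) if and only if

$$\emptyset\ne N^\perp\cap U(x)\subseteq M(x).\tag{2.2}$$

Consequently $S=\{x:d(x)<\infty\}=\{x:d(x)\le m-1\}$, and every point of $S$ solves the (WVICP).

**Proof** If $N^\perp$ meets $U(x)$, then $N\cap C(x)=\{0\}$. If it does not, separation gives a nonzero element of $N\cap C(x)^{**}=N\cap C(x)$. So these two conditions are equivalent, and we assume that they hold.

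If $x$ solves the ($N$-SVICP), then each $\eta\in N^\perp\cap U(x)$ satisfies (2.1).

Conversely, assume (2.2). The set $N^\perp\cap U(x)$ spans $N^\perp$, so (2.1) gives $\langle T(x),g(x)\rangle\in N$. The same set is dense in $N^\perp\cap C(x)^*=(C(x)+N)^*$. The cone $C(x)+N$ is closed because $N\cap C(x)=\{0\}$. By (2.1) and the bipolar theorem, it contains $\langle T(x),y\rangle$ for all $y\in K$.

Finally, if $\eta\in M(x)$, then (2.2) holds for $N=\eta^\perp$, and (2.1) implies the (WVICP). ∎

For the rest of this section and in Sections 3 and 4, assume (H1)–(H3). Put

$$G=\{(x,\eta)\in D\times Y:\eta\in U(x)\}.$$

**Proposition 2.2**

(i) $G$ is open in $D\times Y$, and $E$ is closed in $G$. Hence $E$ is locally compact, and $E$ and $S$ are $\sigma$-compact.

(ii) If, for each $\eta$, the set $\{x:\eta\in M(x)\}$ contains no continuum with more than one point, then $\dim E\le m$.

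**Proof** (i) Let $(x_n,\eta_n)\to(x,\eta)$ with $(x_n,\eta_n)\notin G$. Choose unit vectors $c_n\in C(x_n)$ with $\eta_n\cdot c_n\le0$. By (H2), a cluster point $c$ lies in $C(x)$, and $\eta\cdot c\le0$. Thus $(x,\eta)\notin G$.

Now let $(x_n,\eta_n)\in E$ converge to $(x,\eta)\in G$. In case (H3)(a), we pass to the limit directly in the inequality defining $M(x_n)$. In case (H3)(b), boundedness of $T$ gives $\limsup\eta\cdot\langle T(x_n),x_n-y\rangle\le0$ for every $y\in K$. Taking $y=x$ allows us to apply (0.1), and $\eta\in M(x)$ follows.

(ii) On each compact subset of $E$, the map $(x,\eta)\mapsto\eta$ has fibres of dimension at most $0$. Apply Theorem 1.2(ii) and then Theorem 1.2(i). ∎

For $-1\le j\le m-1$, define

$$Z_j=\{x\in S:\dim\operatorname{span}M(x)\ge m-j\}.$$

Then $Z_{-1}=\emptyset$ and $Z_{m-1}=S$. By Proposition 2.1,

$$\{x:d(x)\le j\}\subseteq Z_j.\tag{2.3}$$

**Proposition 2.3** If $\dim E\le m$, then $\dim Z_j\le j$ for $-1\le j\le m-1$.

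**Proof** We use induction on $j$, the case $j=-1$ being trivial.

Let $Q\subseteq Y$ be a closed rational ball, $\pi:Y\to\mathbb R^{m-j}$ a coordinate projection, and $J\subseteq\mathbb R^{m-j}$ a closed rational cube with nonempty interior. Consider

$$\{x\in D:Q\subseteq U(x),\ J\subseteq\pi(M(x)\cap Q)\}.\tag{2.4}$$

By Proposition 2.2, this set is closed in the open set $\{x:Q\subseteq U(x)\}$, so it is $\sigma$-compact. It is contained in $Z_j$.

Conversely, let $x\in Z_j$, and choose $Q\subseteq U(x)$ whose interior meets $M(x)$. The convex set $M(x)\cap Q$ has dimension at least $m-j$, so one of its coordinate projections contains a cube $J$. Thus the countably many sets (2.4) cover $Z_j$. By Theorem 1.2(i), it suffices to prove $\dim P\le j$ for a nonempty compact subset $P$ of (2.4).

The set

$$E'=\{(x,\eta)\in E:x\in P,\ \eta\in Q,\ \pi\eta\in J\}$$

is compact. The map $h(x,\eta)=(x,\pi\eta)$ sends it onto $P\times J$ and has convex fibres.

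If $x\in P\setminus Z_{j-1}$, then $\operatorname{span}M(x)$ has dimension $m-j$, and $\pi$ is injective on it. Hence the closed map $h$ is a homeomorphism over $(P\setminus Z_{j-1})\times J$, which gives $\dim(P\setminus Z_{j-1})\le m$. The induction hypothesis and Theorem 1.2(i) now show that $\dim P<\infty$. By Theorem 1.2(iii) and (iv),

$$\dim P+m-j=\dim(P\times J)\le\dim E'\le m.\qquad∎$$

## 3 Branches of Solutions of (WVICP)

**Definition 3.1** A *weight field* is a continuous map $\xi:D\to Y$ with $\xi(x)\in U(x)$ for all $x$. A *weight rule* is a continuous map $\phi:G\to Y$ such that all pairs $(x,\phi(x,\eta))$ lie in one compact subset of $G$.

A closed subset $F$ of $E$ is *essential* if, for every weight rule $\phi$, it contains a pair $(x,\eta)$ with $\eta=\phi(x,\eta)$. A *branch* is a minimal essential set.

Every weight field is a weight rule. So an essential set contains a pair $(x,\xi(x))$ for each weight field $\xi$.

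Since $G$ is open with nonempty convex fibres, a partition of unity gives a weight field $\xi_0$, which we fix. For a rule $\phi$ with compact set $Q\subseteq G$ as in the definition, put

$$Q_\phi=\{(x,t\eta+(1-t)\xi_0(x)):(x,\eta)\in Q,\ 0\le t\le1\}.$$

This is again a compact subset of $G$.

**Theorem 3.1** Under (H1)–(H3), the set $E$ is essential, and every essential set contains a branch.

**Proof** In both cases of (H3), $T$ is bounded on $D$, has the property (0.1), and satisfies $\langle T(x),x-g(x)\rangle\in C(x)$. Let $\phi$ be a weight rule.

(I) *The Galerkin problems.* Choose a continuous $\chi:D\times Y\to[0,1]$ which has compact support in $G$ and equals $1$ on $Q_\phi$. The map $\psi=\chi\phi+(1-\chi)\xi_0$ is continuous on $D\times Y$, and all pairs $(x,\psi(x,\eta))$ lie in $Q_\phi$. Let $R\subseteq Y$ be a closed ball containing its range.

The set $D_n=D\cap K_n$ is convex and norm compact. For two points of $D_n\times R$, define

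$$f\big((x,\eta),(y,\zeta)\big)=\psi(x,\eta)\cdot\langle T(x),x-y\rangle+(\eta-\psi(x,\eta))\cdot(\eta-\zeta).$$

This function is affine in $(y,\zeta)$ and vanishes on the diagonal. It is lower semicontinuous in $(x,\eta)$, because $T$ is bounded and the premise of (0.1) holds along every norm convergent sequence.

Let $(x_n,\eta_n)$ be given by Theorem 1.1. Testing with $(x_n,\psi(x_n,\eta_n))$ gives $\eta_n=\psi(x_n,\eta_n)$. Hence $(x_n,\eta_n)\in Q_\phi$, and

$$\eta_n=\phi(x_n,\eta_n),\qquad \eta_n\cdot\langle T(x_n),x_n-y\rangle\le0,\quad\forall y\in D_n.$$

(II) *The limit.* Along a subsequence, $(x_n,\eta_n)\to(x,\eta)\in Q_\phi$, and $\eta=\phi(x,\eta)$. Every $y\in D$ is a norm limit of points $y_n\in D_n$. Therefore

$$\limsup\eta\cdot\langle T(x_n),x_n-y\rangle\le0,\quad\forall y\in D.$$

Taking $y=x$ and applying (0.1), we obtain

$$\eta\cdot\langle T(x),y-x\rangle\ge0,\quad\forall y\in D.\tag{3.1}$$

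Since $\eta\cdot\langle T(x),x-g(x)\rangle\ge0$, we may replace $y-x$ by $y-g(x)$ in (3.1). So (H1) forces $\|x\|<r$. By convexity, (3.1) then extends to all $y\in K$, and the same replacement gives $\eta\in M(x)$. Thus $E$ is essential.

(III) *Minimal sets.* For each rule, the set $\{(x,\eta)\in G:\eta=\phi(x,\eta)\}$ is compact. Hence the intersection of a chain of essential sets is essential, and Zorn's lemma applies. ∎

**Theorem 3.2** Assume (H1)–(H3) and $\dim E\le m$. Let $B$ be a branch. Then

$$H_c^m(W)\to H_c^m(B)\ \text{ is nonzero for every nonempty open subset $W$ of $B$.}\tag{3.2}$$

**Proof** Put $f_0(x,\eta)=\eta-\xi_0(x)$. We claim that a closed subset $F$ of $E$ is essential if and only if $[f_0|_F]\ne0$.

Suppose that $\eta-\phi(x,\eta)$ has no zero on $F$ for some rule $\phi$. The linear homotopy from this map to $f_0$ has all its zeros in $Q_\phi$. Hence $[f_0|_F]=0$.

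Conversely, suppose that $[f_0|_F]=0$. By Theorem 1.3 and the Tietze theorem, there is a continuous $f:G\to Y$ which has no zero on $F$ and equals $f_0$ outside a compact set $Q\subseteq G$. Choose $\varepsilon\in(0,1]$ such that $(x,\eta-\varepsilon f(x,\eta))\in G$ for all $(x,\eta)\in Q$. Next choose a continuous $\lambda:G\to[\varepsilon,1]$ which equals $\varepsilon$ on $Q$ and $1$ outside a compact subset of $G$. Set

$$\phi(x,\eta)=\eta-\lambda(x,\eta)f(x,\eta).$$

On $Q$, this vector lies in $U(x)$ by the choice of $\varepsilon$. Off $Q$, it is a convex combination of $\eta$ and $\xi_0(x)$. Outside a compact set it equals $\xi_0(x)$. So $\phi$ is a weight rule, and $\phi(x,\eta)\ne\eta$ on $F$. This proves the claim.

By minimality, $B\setminus W$ is not essential. Thus $[f_0|_B]$ is nonzero and restricts to zero on $B\setminus W$. By (1.1), it lies in the image of $H_c^m(W)$. ∎

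## 4 Dimension of Branches

**Theorem 4.1** Assume (H1)–(H3) and $\dim E\le m$. Let $B$ be either a branch, or a nonempty closed subset of $E$ which is a topological $m$-manifold without boundary. Put $A=p(B)$. Then

(i) $d(x)\le\dim(A\cap V_0)$ for every $x\in A$ and every open neighbourhood $V_0$ of $x$ in $D$;

(ii) $\dim A=\max_{x\in A}d(x)$.

**Proof** In both cases $B$ has the property (3.2). For branches this is Theorem 3.2. For manifolds it follows from the facts stated after (1.1), applied to a component which meets $W$.

Fix $(x,\eta)\in B$ and $V_0$, and put $k=\dim(A\cap V_0)$. By Proposition 2.3, $k\le m-1$. Choose bounded open convex sets $O_1\subseteq O_2\subseteq\cdots$ in $Y$ with

$$\eta\in O_1,\qquad \overline{O_i}\subseteq U(x),\qquad \bigcup_iO_i=U(x).$$

Call $(V,i)$ *admissible* if $V\subseteq V_0$ is an open neighbourhood of $x$ and $V\times O_i\subseteq G$. For each $i$, this holds for all sufficiently small $V$. Write

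$$E_{V,i}=E\cap(V\times O_i),\qquad B_{V,i}=B\cap(V\times O_i).$$

We proceed in five steps.

(I) *A local integer.* Let $\Phi_{V,i}$ be the composition

$$H_c^m(E_{V,i})\to H_c^m(B_{V,i})\to H_c^m(B).$$

The first map is onto by (1.1), since $\dim E\le m$. The second is nonzero by (3.2). Hence we may define

$$a(V,i)=\max\{a\ge0:\Phi_{V,i}(\Gamma^a(E_{V,i}))\ne0\}.$$

The stalks of the sheaves $\mathcal H^b(B_{V,i})$ vanish outside $A\cap V_0$. By Lemma 1.1 and Theorem 1.4, $\Gamma^{k+1}(B_{V,i})=0$. Restriction preserves the filtration, so

$$0\le a(V,i)\le k.$$

(II) *Stabilization.* Extension by zero preserves the filtration and commutes with the maps $\Phi_{V,i}$. Therefore $a(V,i)$ is nondecreasing in both $V$ and $i$.

For fixed $i$, it takes its least value $a_i$ for all sufficiently small $V$. The sequence $(a_i)$ is nondecreasing and bounded by $k$. So there are $i_0$ and $j\le k$ such that $a_i=j$ for all $i\ge i_0$.

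Fix a metric on $D$. For each $i\ge i_0$, choose an admissible pair $(V_i,i)$ with $\operatorname{diam}V_i<1/i$ and

$$a(V_i,i_0)=a(V_i,i)=j.\tag{4.1}$$

(III) *Flat multiplier sets near $x$.* Fix $i\ge i_0$ and write $V=V_i$. Choose $\alpha\in\Gamma^j(E_{V,i_0})$ with $\Phi_{V,i_0}(\alpha)\ne0$. Its extension $\alpha'$ lies in $\Gamma^j(E_{V,i})$ and satisfies $\Phi_{V,i}(\alpha')\ne0$. By (4.1), $\alpha'\notin\Gamma^{j+1}(E_{V,i})$.

Thus extension induces a nonzero map between the quotients $\Gamma^j/\Gamma^{j+1}$. By the naturality in Theorem 1.4, the map

$$H^j\big(D;\mathcal H^{m-j}(E_{V,i_0})\big)\to H^j\big(D;\mathcal H^{m-j}(E_{V,i})\big)$$

is nonzero as well. It factors through $H^j(D;\mathcal I)$, where $\mathcal I$ is the image of the first sheaf in the second. Hence $H^j(D;\mathcal I)\ne0$.

By Proposition 2.3, $\dim Z_{j-1}<j$. So Lemma 1.1 gives a point $x_i\notin Z_{j-1}$ at which $\mathcal I$ has a nonzero stalk. Both sheaves then have nonzero stalks at $x_i$. It follows that $x_i\in V$ and

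$$M(x_i)\cap O_{i_0}\ne\emptyset,\qquad H_c^{m-j}\big(M(x_i)\cap O_i\big)\ne0.\tag{4.2}$$

Let $L_i=\operatorname{span}M(x_i)$. Since $x_i\in S\setminus Z_{j-1}$, we have $\dim L_i\le m-j$. Since $O_i\subseteq U(x_i)$, the set $M(x_i)\cap O_i$ is closed in the connected manifold $L_i\cap O_i$. By (4.2), this manifold has dimension exactly $m-j$, and the closed subset cannot be proper. Therefore

$$\dim L_i=m-j,\qquad L_i\cap O_{i_0}\ne\emptyset,\qquad L_i\cap O_i\subseteq M(x_i).\tag{4.3}$$

(IV) *The limit subspace.* We have $x_i\to x$. Along a subsequence, $L_i$ converges in the Grassmannian to a subspace $L$ of dimension $m-j$. By (4.3), $L$ meets the compact set $\overline{O_{i_0}}\subseteq U(x)$.

Let $\zeta\in L\cap U(x)$, and choose $\zeta_i\in L_i$ with $\zeta_i\to\zeta$. For large $i$ we have $\zeta_i\in O_i$, so $(x_i,\zeta_i)\in E$ by (4.3). Since $E$ is closed in $G$, it follows that $\zeta\in M(x)$. Thus

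$$\emptyset\ne L\cap U(x)\subseteq M(x).$$

By Proposition 2.1, $x$ solves the ($N$-SVICP) with $N=L^\perp$. Hence $d(x)\le j\le k$, which proves (i).

(V) *Equality.* Let $\delta=\max_{x\in A}d(x)$. Part (i) gives $\delta\le\dim A$. By (2.3), $A\subseteq Z_\delta$, and Proposition 2.3 gives $\dim A\le\delta$. ∎

**Corollary 4.1** Assume (H1) and (H2), with $g=I$ and $T$ bounded on $D$. Suppose that $\eta\cdot T$ is hemicontinuous and strictly monotone on $K$ for each $\eta\in U_0:=\bigcup_{x\in D}U(x)$. Then $S\ne\emptyset$ and

$$\dim S=\max_{x\in S}d(x).$$

**Proof** Hemicontinuous monotone operators satisfy (0.1) [3], so (H3)(b) holds. By Theorem 3.1, $E\neq\emptyset$.

For $\eta\in U_0$, the inequality (3.1) has a unique solution $\rho(\eta)\in D$. By Minty's lemma, this solution is characterized by

$$\eta\cdot\langle T(y),y-\rho(\eta)\rangle\ge0,\quad\forall y\in D$$

(see [3, 15]). Thus $\rho$ has a closed graph, and it is continuous because $D$ is compact. The argument following (3.1) shows that

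$$E=\{(\rho(\eta),\eta):\eta\in U_0\}\cap G.$$

So $E$ is homeomorphic to an open subset of $\mathbb R^m$. Apply Theorem 4.1 with $B=E$. ∎

**Remark 4.1** If $K=X$ and $x\in S$, then the range of $T(x)$ is the smallest subspace $N$ for which $x$ solves the ($N$-SVICP). In this case Theorem 4.1 reads $\dim A=\max_{x\in A}\operatorname{rank}T(x)$. The defect thus extends to cone constraints the rank that appears in the smooth theory [10, 11].

## 5 Solutions of ($N$-SVICP) and (SVICP)

**Theorem 5.1** Assume (H1)–(H3) and $\dim E\le m$, and let $k=\dim S$. For every weight field $\xi$, there are $x\in K$ with $\xi(x)\in M(x)$ and a subspace $N\subseteq Y$ with $\dim N\le k$ such that

$$N\cap C(x)=\{0\},\qquad \langle T(x),g(x)\rangle\in N,\qquad \langle T(x),y\rangle\in C(x)+N,\quad\forall y\in K.$$

**Proof** Theorem 3.1 gives a branch $B$, and $B$ contains a pair $(x,\xi(x))$. By Theorem 4.1, $d(x)\le\dim p(B)\le k$. ∎

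**Corollary 5.1** In Theorem 5.1, let $C(x)\equiv\mathbb R^m_+$. Then $\{1,\dots,m\}$ is a union of sets $\Lambda$, each with at most $k+1$ elements, such that the point $x$ obtained there solves the (WVICP) formed from the criteria in $\Lambda$ alone.

**Proof** The polytope $\{\eta\in N^\perp:\eta\ge0,\ \sum_i\eta_i=1\}$ is cut from the orthant by at most $k+1$ equations. So each vertex has at most $k+1$ nonzero coordinates. The polytope contains a strictly positive vector, so the supports of its vertices cover $\{1,\dots,m\}$. By (2.2), each vertex is a limit of elements of $M(x)$, and hence satisfies (2.1). Take the sets $\Lambda$ to be these supports. ∎

**Remark 5.1** Reductions of the number of criteria by Helly's theorem [6] use convexity assumptions and the dimension of the decision space. Corollary 5.1 uses $\dim S$, and $X$ may be infinite-dimensional.

**Remark 5.2** Assume (H1)–(H3), and suppose that $S$ contains no continuum with more than one point. Then $\dim S=0$, and nondegeneracy follows from Proposition 2.2. So Theorem 5.1 gives a solution of the (SVICP), without the auxiliary bifunction of [9]. This lowest case is close to Browder's continuation theorem [4, 17]. It does not contain the strong existence theorems of [9], which allow infinite-dimensional $Y$ and use different coercivity and closedness conditions.

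**Example 5.1** The hypothesis $\dim E\le m$ in Theorems 4.1 and 5.1 cannot be replaced by $\dim E\le m+1$, even for monotone affine problems.

Let $m=4$, $C\equiv\mathbb R^4_+$, $K=\mathbb R^5_+$ and $g=I$. Write $x=(t,u_1,\dots,u_4)$. For $\eta\in\mathbb R^4$, put $\sigma=\sum_i\eta_i$ and

$$a_1=2\eta_1+\eta_2,\quad a_2=\eta_1+2\eta_2,\quad b_1=\eta_3+2\eta_4,\quad b_2=2\eta_3+\eta_4,$$

$$s_1=(1-t)b_1-ta_1,\qquad s_2=(1-t)b_2-ta_2,$$

$$s_3=2ta_2-(1-t)b_1,\qquad s_4=2ta_1-(1-t)b_2.$$

Define the affine mapping $T$ by

$$\eta\cdot T(x)=\Big(-\sum_{l=1}^4u_l\,\partial_ts_l,\ \ \sigma u_1+s_1,\ \dots,\ \sigma u_4+s_4\Big).$$

Then $\eta\cdot\langle T(x)-T(x'),x-x'\rangle=\sigma|u-u'|^2$, so every criterion is monotone. At $v=(0,7,7,3,3)$, all entries of $T(v)$ are positive. By monotonicity, (H1) holds with $v_x=v$ and $r$ large. Hypotheses (H2) and (H3) are clear.

Let $\eta\in M(x)$. Complementarity gives $u_l=\max\{0,-s_l\}/\sigma$. The functions $s_1,s_2$ strictly decrease in $t$, and $s_3,s_4$ strictly increase. The first component of $\eta\cdot T(x)$ would therefore be negative if $t=0$ and positive if $t\ge1$. Both are impossible, so $0<t<1$ and this component vanishes. The identities

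$$s_1+s_3=3t\eta_2,\qquad s_2+s_4=3t\eta_1,$$

$$2s_1+s_4=3(1-t)\eta_4,\qquad 2s_2+s_3=3(1-t)\eta_3$$

show that negative values cannot occur in both groups $\{s_1,s_2\}$ and $\{s_3,s_4\}$. Hence $u=0$ and all $s_l\ge0$. Conversely, these conditions give $\eta\in M(x)$ for strictly positive $\eta$.

For $0<t<1$, each of the vectors

$$w_1=(1-t,0,2t,0),\qquad w_2=(1-t,0,0,t),$$

$$w_3=(0,1-t,t,0),\qquad w_4=(0,1-t,0,2t)$$

makes a different one of the $s_l$ positive and the other three zero. So these vectors are linearly independent and generate the cone $\overline{M(t,0)}$. Thus

$$S=(0,1)\times\{0\},\qquad \dim S=1,\qquad \dim E=5.$$

Suppose that $d(t,0)\le1$. Then some hyperplane $n^\perp$ meets the open orthant and satisfies $n^\perp\cap\mathbb R^4_+\subseteq\operatorname{cone}\{w_1,\dots,w_4\}$. This cone has no nonzero vector supported in $\{1,2\}$ or in $\{3,4\}$. Hence, up to sign, $n_1,n_2>0>n_3,n_4$.

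It follows that $n^\perp$ contains nonnegative vectors with supports $\{1,3\}$, $\{1,4\}$, $\{2,3\}$ and $\{2,4\}$. They must be multiples of $w_1,\dots,w_4$, contradicting linear independence. So every point of $S$ has defect at least $2$.

**Example 5.2** For a general nondegenerate problem, $A$ cannot be replaced by $S$ in Theorem 4.1.

Let $K=C=\mathbb R^2_+$, $g=I$, $q(x)=|x-(1,1)|^2$, and

$$\langle T(x),y\rangle=\big(q(x)(y_1+y_2)+y_1,\ \ q(x)(y_1+y_2)-y_1\big).$$

Hypotheses (H1)–(H3) hold with $v_x=0$. Let $\eta\in M(x)$. If $x_2>0$, then $q(x)=0$, so $x=(1,1)$ and $\eta_1=\eta_2$. If $x_2=0$, then $q(x)\ge1$, which forces $x=0$.

Thus $S=\{0,(1,1)\}$ and $\dim E=2$. Here $\dim S=0$, while $d(1,1)=1$. The only branch is $\{0\}\times U(0)$, and it projects to the strong solution $0$.

## References

[1] Alexander, J.C. and Antman, S.S., Global and local behavior of bifurcating multidimensional continua of solutions for multiparameter nonlinear eigenvalue problems, *Arch. Rational Mech. Anal.*, 1981, 76: 339–354.

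[2] Bredon, G.E., *Sheaf Theory*, 2nd ed., New York: Springer, 1997.

[3] Brezis, H., Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier*, 1968, 18: 115–175.

[4] Browder, F.E., On continuity of fixed points under deformations of continuous mappings, *Summa Brasil. Math.*, 1960, 4: 183–191.

[5] Chen, G.Y. and Yang, X.Q., The vector complementary problem and its equivalences with the weak minimal element in ordered spaces, *J. Math. Anal. Appl.*, 1990, 153: 136–158.

[6] Ehrgott, M. and Nickel, S., On the number of criteria needed to decide Pareto optimality, *Math. Methods Oper. Res.*, 2002, 55: 329–345.

[7] Engelking, R., *Dimension Theory*, Amsterdam: North-Holland, 1978.

[8] Fan, K., A minimax inequality and applications, In: *Inequalities III*, New York: Academic Press, 1972, 103–113.

[9] Fu, J.Y. and Wang, S.H., Vector implicit complementarity problems on Galerkin cone.

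[10] Gebken, B., Peitz, S. and Dellnitz, M., On the hierarchical structure of Pareto critical sets, arXiv:1803.06864.

[11] Hamada, N., Hayano, K., Ichiki, S., Kabata, Y. and Teramoto, H., Topology of Pareto sets of strongly convex problems, arXiv:1904.03615.

[12] Hurewicz, W. and Wallman, H., *Dimension Theory*, Princeton: Princeton University Press, 1941.

[13] Isac, G. and Goeleven, D., Existence theorems for the implicit complementarity problem, *Internat. J. Math. Math. Sci.*, 1993, 16: 67–74.

[14] Ize, J., Massabò, I., Pejsachowicz, J. and Vignoli, A., Structure and dimension of global branches of solutions to multiparameter nonlinear equations, *Trans. Amer. Math. Soc.*, 1985, 291: 383–435.

[15] Kinderlehrer, D. and Stampacchia, G., *An Introduction to Variational Inequalities and Their Applications*, New York: Academic Press, 1980.

[16] Lee, G.M., Kim, D.S., Lee, B.S. and Yen, N.D., Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.*, 1998, 34: 745–765.

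[17] Solan, E. and Solan, O.N., Browder's theorem with general parameter space, arXiv:2104.14612.

[18] Steinwart, I., Representation of quasi-monotone functionals by families of separating hyperplanes, arXiv:1508.05249.

[19] Uderzo, A., Some enhanced existence results for strong vector equilibrium problems, arXiv:2205.05010.

[20] Walsh, J.J., Dimension, cohomological dimension, and cell-like mappings, In: *Shape Theory and Geometric Topology*, Lecture Notes in Math. 870, Berlin: Springer, 1981, 105–118.

[21] Yang, X.Q., Vector complementarity and minimal element problems, *J. Optim. Theory Appl.*, 1993, 77: 483–495.
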